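\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}

\title{Limits of NANCOVA: The Power of Nonparametric\\ Analysis of Covariance at a Guaranteed Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Adjusting for covariates with multiple correlation $R$ is expected to multiply the required sample size by $1-R^2$. We determine how much of this gain is available to tests that keep their level under every distribution in the null hypothesis of nonparametric analysis of covariance (NANCOVA), which equates marginal distributions only.
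(i) For two groups, we prove a finite-sample power bound that no covariates can overcome. For small shifts of a normal outcome, it reduces to a sharp square-root law: if the unadjusted test needs $n_0$ subjects per group at level $2.5\%$ and power $80\%$, then the best test with the best possible covariates needs asymptotically $2.19\sqrt{n_0}$.
(ii) For any number of covariates and of groups of comparable size, we give a finite-sample efficiency bound. It characterizes the detectable alternatives up to constants for all metric or ordinal data, and it gives the optimal power up to an error controlled by a Lyapunov ratio.
(iii) In the two-group normal model, we find the smallest detectable effect up to a factor $1+o(1)$, uniformly in $R$. It is attained by randomized rank tests tuned to the model, and it takes different forms for one and for several covariates.
(iv) The worst-case type-I error of resampling NANCOVA tends to one, already with two groups and one covariate.
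\end{abstract}

\noindent\textbf{\textit{Keywords:}} analysis of covariance, covariate adjustment, nonparametric, rank-based, finite-sample validity, power envelope, sample size

\section{Introduction}

\emph{Covariate adjustment} is most valuable when subjects are scarce. Its benefit is usually quantified by the rule that a comparison of two groups at one-sided level $\alpha$ and power $\beta$ needs
\begin{equation}\label{eq:rule}
(1-R^2)\,n_0,\qquad n_0=2\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\}^2/\delta^2,
\end{equation}
subjects per group, where $\delta$ is the standardized effect~\cite{borm}. According to this rule, sufficiently good covariates make a trial as small as one likes.

Rank-based adjustment goes back to Quade~\cite{quade} and Puri and Sen~\cite{purisen}. The NANCOVA framework of Bathke and Brunner~\cite{bb} requires no model at all. Its null hypothesis states that the outcome and each covariate have the same marginal distribution in all groups, while their dependence may differ between groups. Permutation tests are exact under the stronger hypothesis of equal joint distributions~\cite{chung}, so they do not guarantee the level here. Thiel et al.~\cite{thiel} proved that a bootstrap of rank transforms is asymptotically exact, and their simulations show good type-I error control together with large power gains in small samples. Their work raises the question of how far these two goals are compatible.

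Existing efficiency results for covariate adjustment~\cite{zhang,vermeulen,lou} do not answer this question, since they keep the strength of the covariates fixed while the sample grows. The closest earlier work concerns a single mean. Rare, unobserved values make inference on an unbounded mean impossible~\cite{bs}. For a bounded mean they cause a term of order $1/n$, which is familiar from the rule of three~\cite{hanley} and from empirical Bernstein bounds~\cite{maurer}. Against regular alternatives at distance $n^{-1/2}$ this term is negligible, and finite-sample validity is compatible with full efficiency~\cite{rw,ming,mtr,zhu}. With strong covariates, however, sampling error and unobserved values matter equally. Moreover, the NANCOVA hypothesis consists of infinitely many constraints on an outcome that need be neither bounded nor metric.

In this paper, we study the largest power that any test with guaranteed level can have. We (i) bound it for arbitrary covariates, (ii) characterize it by an optimization over score functions, and (iii) evaluate it in the normal model, which gives the replacement for~\eqref{eq:rule}. The part of (ii) that holds up to constants is in the spirit of Le Cam's theory for convex hypotheses~\cite{lecam}; see also the Hellinger criterion in~\cite{zhu}. The main contribution is the sharp form of the bounds. As in Huber's robust tests~\cite{huber}, contamination leads to bounded scores, but here the contaminated distributions belong to the null hypothesis itself.

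As an example, consider $10$ subjects per group, a normal outcome and $\delta=0.5$. Rule~\eqref{eq:rule} promises $80\%$ power at level $2.5\%$ once $R^2\ge0.85$. We will see that no test with guaranteed level exceeds $74\%$, even if $R^2=1$.

\paragraph{Paper Outline.}
Section~\ref{sec:prelim} introduces the testing problem and examines the worst case of resampling NANCOVA. The general bounds are stated in Section~\ref{sec:envelope} and evaluated for the normal model in Section~\ref{sec:normal}. Section~\ref{sec:example} gives numerical values and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Definitions}

We observe independent vectors $\bX_{ik}=(X_{ik}^{(0)},\dots,X_{ik}^{(d)})'\sim P_i$ for groups $i=1,\dots,a$ and subjects $k=1,\dots,n_i$, with $N=\sum_in_i$. Component $0$ is the outcome and the others are covariates. Each component may take values in an arbitrary measurable space, and the sample space is the product of these spaces. We write $\bP=(P_1,\dots,P_a)$, denote expectation under $P_i$ by $\E_i$, and denote the marginals of $P_i$ by $F_i^{(r)}$. The NANCOVA hypothesis of no group effect is
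\[
\Hn:\quad F_1^{(r)}=\dots=F_a^{(r)}\quad\text{for all } r=0,\dots,d.
\]

\paragraph{Valid Tests.}
Fix $0<\alpha<\beta<1$. A possibly randomized test $\psi$ is \emph{valid} if its rejection probability is at most $\alpha$ under every element of $\Hn$, at the given sample sizes. The \emph{power envelope} is
\[
\pi(\bP)=\sup\{\E_{\bP}\psi:\ \psi\text{ valid}\}.
\]
A \emph{rank test} uses the data only through the mid ranks of each component in the pooled sample. Since $\Hn$ is contained in the hypothesis defined by any contrast matrix in~\cite{bb,thiel}, our upper bounds apply to these hypotheses as well.

\subsection{Technical Assumptions}

Throughout, the alternative and the design satisfy:
\begin{itemize}
\item[\textbf{(A1)}] $F_1^{(r)}=\dots=F_a^{(r)}$ for $r=1,\dots,d$.
\item[\textbf{(A2)}] $n_i\ge\max(2,\kappa N)$ for all $i$ and a fixed $\kappa>0$.
\end{itemize}
Assumption (A1) is the randomization assumption of NANCOVA. To impose equal \emph{joint} covariate distributions, both in (A1) and in $\Hn$, one treats the covariate vector as a single component. For two groups we arrange that $n:=n_1\le n_2$.

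The asymptotic theory in~\cite{bb,thiel} also requires nonsingular covariance matrices of the asymptotic rank transforms. Adding this requirement to $\Hn$ would not enlarge the class of valid tests for real-valued data. Indeed, mixing each $P_i$ with a small multiple of one common product of continuous distributions enforces it, and changes rejection probabilities arbitrarily little.

\subsection{Covariate Adjustment}

A \emph{contrast score} is a vector $g=(g_1,\dots,g_a)$ of functions
\[
g_i(\mathbf x)=\sum_{r=0}^dg_i^{(r)}(x^{(r)}),\qquad \sum_{i=1}^ag_i^{(r)}\equiv0\quad\text{for each }r,
\]
where all $g_i^{(r)}$ are bounded and measurable. The statistic $\sum_{i,k}g_i(\bX_{ik})/n_i$ has mean zero under $\Hn$. A difference of two covariate-adjusted relative effects corresponds to $g_2=-g_1=H^{(0)}-\sum_r\gamma^{(r)}H^{(r)}$, where $H^{(r)}$ is the average distribution function of component $r$. With $\xi_i=(g_i-\E_ig_i)/n_i$, we define
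\[
\Delta(g)=\sum_i\E_ig_i,\qquad s(g)^2=\sum_in_i\E_i\xi_i^2,\qquad J(g)=\max_i\sup_{\mathbf x}\{-\xi_i(\mathbf x)\}.
\]
These are the effect, the standard error, and the largest amount by which a single subject can lower the statistic. The supremum runs over the whole sample space, including combinations of values that never occur under $\bP$.

\subsection{Resampling NANCOVA}

Let $a=2$ and $d=1$, and let $\widehat\gamma$ be the pooled within-group regression slope of the outcome ranks on the covariate ranks. The statistic $A_N$ of~\cite{bb} is then the squared Welch statistic of the adjusted ranks $R_{ik}^{(0)}-\widehat\gamma R_{ik}^{(1)}$. The test of~\cite{thiel} resamples the pairs of ranks within groups, recomputes slope and variances, and centers the resampled mean ranks at the original ones. It compares $A_N$ with the conditional $(1-\alpha)$ quantile of the resulting statistic $A_N^*$.

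\begin{proposition}\label{prop:size}
Let $a=2$, $d=1$ and $n_1=n_2\to\infty$, with real-valued components. The supremum over $\Hn$ of the rejection probability of this bootstrap test tends to one.
\end{proposition}

This does not contradict~\cite{thiel}, where the distribution is fixed as $N$ grows. It shows that asymptotic exactness leaves open which power gains are compatible with a guaranteed level.

\section{Power Envelope}\label{sec:envelope}

\paragraph{Motivation.}
Suppose that every treated subject does slightly better than the covariates predict. This is compatible with $\Hn$ if a rare treated subject does much worse than predicted. If $\theta$ such subjects are expected, then none is seen with probability about $e^{-\theta}$, and the data look as they do under the alternative. Better covariates reduce the noise, but they cannot exclude this explanation.

\paragraph{Arbitrary Covariates.}
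Our first bound involves the outcome distributions only.

\begin{theorem}\label{thm:ceiling}
Let $a=2$ and assume (A1). Let $f_1,f_2$ be densities of the outcome distributions with respect to any common measure, and put
\[
1-\tau=\int\min(f_1,f_2),\qquad \omega=\int_{f_1>0}\min(f_1,f_2)^2/f_1 .
\]
If $\tau<1$, then, whatever the covariates,
\[
\pi(\bP)\le\frac{\alpha}{(1-\tau)^n}+\frac12\sqrt{\frac{\omega^n}{(1-\tau)^{2n}}-1}.
\]
In particular, $\limsup\pi(\bP)\le\alpha e^\theta$ along any sequence with $\tau\to0$, $\limsup n\tau\le\theta$ and $n\int(\sqrt{f_1}-\sqrt{f_2})^2\to0$.
\end{theorem}

\paragraph{Detectable Effects.}
In general, a null distribution can explain one part of the effect by unseen subjects and the rest by noise. Let $\varphi$ be the standard normal density, and put
\[
\bar\theta=\log(\beta/\alpha),\qquad z(\theta)=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha e^\theta).
\]
We define the \emph{detectable effect}
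\begin{equation}\label{eq:rho}
\rho(s,J)=\max_{0\le\theta\le\bar\theta}\{\theta J+z(\theta)s\}.
\end{equation}
The function $z$ is concave, so differentiation at the two endpoints gives
\begin{equation}\label{eq:phases}
\begin{aligned}
\rho(s,J)&=z(0)s&&\iff\quad J\le s\,\alpha/\varphi(\Phi^{-1}(\alpha)),\\
\rho(s,J)&=\bar\theta J&&\iff\quad J\ge sM,\qquad M:=\beta/\varphi(\Phi^{-1}(\beta)).
\end{aligned}
\end{equation}
The first case is the classical formula behind~\eqref{eq:rule}. In the second, further variance reduction is useless. With $s_+=\max(s,J/M)$, let
\[
\Lambda(\bP)=\sup_{g:\,\Delta(g)>0}\frac{\Delta(g)}{\rho(s(g),J(g))},\qquad
L(g)=\frac{\sum_in_i\E_i|\xi_i|^3}{s_+(g)^3}.
\]
The following theorem identifies $\Lambda=1$ as the boundary for power $\beta$.

\begin{theorem}\label{thm:envelope}
Assume (A1), (A2) and $\bP\notin\Hn$. The supremum $\Lambda=\Lambda(\bP)$ is attained. For every maximizer $g^*$, with $L=L(g^*)$ and a constant $C$ that depends only on $\alpha,\beta,\kappa$:
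\begin{itemize}
\item[(i)] $1-C/\Lambda\le\pi(\bP)\le\alpha+C\Lambda$;
\item[(ii)] if $\Lambda\ge1$, then $\pi(\bP)\ge\beta-CL^{1/6}$;
\item[(iii)] if $\Lambda\le1$, then $\pi(\bP)\le\beta+C(L^{1/4}+1/N)$.
\end{itemize}
\end{theorem}

The constant depends neither on the number of covariates nor on the distributions. Part (i) needs no regularity and applies to discrete ordinal data in particular. Parts (ii) and (iii) are sharp when the Lyapunov ratio $L$ is small. This is a condition on the alternative alone, and it allows $J$ to be as large as $s$ or larger.

\section{Normal Model}\label{sec:normal}

We now consider the alternatives for which~\eqref{eq:rule} was designed, while tests must remain valid on all of $\Hn$. Let $a=2$, and let the covariates be jointly normal with standard marginals and a fixed nonsingular correlation matrix. Fix $\gamma\in\mathbb R^d$ such that $\sum_r\gamma_rX^{(r)}$ has variance one, and let
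\begin{equation}\label{eq:model}
X_{ik}^{(0)}=R\sum_{r=1}^d\gamma_rX_{ik}^{(r)}+\sigma\epsilon_{ik}+\delta\,\mathbf 1\{i=2\},\qquad \sigma=\sqrt{1-R^2},
\end{equation}
with independent standard normal errors. Write $\SE=\sigma\sqrt{1/n_1+1/n_2}$.

\paragraph{One Covariate.}
For $0\le x\le\varphi(0)$, define
\[
u_x=(1-x/\varphi)_+,\qquad A(x)=\int u_x\varphi,\qquad B(x)=\int u_x,\qquad D(x)=\int u_x^2\varphi .
\]
If $d=1$, put
\begin{equation}\label{eq:one}
\delta^\circ=\inf_{0<x<\varphi(0)}\frac{\rho\big(\SE\sqrt{D(x)},\,B(x)/n\big)}{A(x)}.
\end{equation}
The underlying scores are the primitives of $u_x$. As $x$ grows, they move from normal scores to the scores of the median test.

\paragraph{Several Covariates.}
If at least two $\gamma_r$ are nonzero, put
\begin{equation}\label{eq:several}
\delta^\circ=\rho\Big(\SE,\ (1+R\|\gamma\|_1)\frac{\sqrt{2\log n}}{n}\Big).
\end{equation}

\begin{theorem}\label{thm:normal}
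Consider model~\eqref{eq:model} in either of these two cases, assume (A2), and let $0<\varepsilon<1$. For all sufficiently large $N$ and all $R\in[0,1]$:
\begin{itemize}
\item[(i)] if $0\le\delta\le(1-\varepsilon)\delta^\circ$, then $\pi(\bP)<\beta$;
\item[(ii)] if $(1+\varepsilon)\delta^\circ\le\delta\le2\delta^\circ$, then some valid randomized rank test, which may depend on the model parameters, has power greater than $\beta$.
\end{itemize}
\end{theorem}

Both statements persist under strictly increasing transformations of the components. Thus, to first order, nothing is lost by using ranks.

For several covariates and $n_1=n_2$, \eqref{eq:phases} gives a phase transition: $\delta^\circ$ equals the classical value $z(0)\SE$ if and only if
\[
n(1-R^2)\ \ge\ \Big\{\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}\Big\}^2(1+R\|\gamma\|_1)^2\log n .
\]
The logarithm and the $\ell_1$ norm arise because (A1) constrains the covariates only marginally. If their joint distributions are required to be equal, the proof of~\eqref{eq:one} applies verbatim to the index $\sum_r\gamma_rX^{(r)}$.

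\paragraph{Square-Root Law.}
Theorems~\ref{thm:ceiling} and~\ref{thm:normal} together determine the most that covariates can achieve.

\begin{corollary}\label{cor:root}
Let $n_1=n_2=n$ and let the outcome distributions be $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$. Let $n_{\min}$ be the smallest $n$ for which some covariates satisfying (A1) and some valid test give power at least $\beta$. As $\delta\downarrow0$,
\[
n_{\min}\sim\frac{\sqrt{2\pi}\,\log(\beta/\alpha)}{\delta}
=\frac{\sqrt\pi\,\log(\beta/\alpha)}{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)}\,\sqrt{n_0}.
\]
\end{corollary}

\section{Numerical Example}\label{sec:example}

Let $\alpha=0.025$ and $\beta=0.8$. The factor in front of $\sqrt{n_0}$ is then $2.19$. Theorem~\ref{thm:ceiling} can also be applied without asymptotics, because a normal shift has
\[
1-\tau=2\Phi(-\delta/2),\qquad\omega=\Phi(-\delta/2)+e^{\delta^2}\Phi(-3\delta/2).
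\]
Table~\ref{tab:bounds} lists group sizes at which $80\%$ power is impossible for all covariates and all valid tests. The smaller the trial, the smaller the $R^2$ at which this bound contradicts~\eqref{eq:rule}.

\begin{table}[h]
\centering
\caption{Upper bounds from Theorem~\ref{thm:ceiling}. The last column gives values of $R^2$ for which~\eqref{eq:rule} declares $n$ subjects per group sufficient.}\label{tab:bounds}
\begin{tabular}{ccccc}
\toprule
$\delta$ & $\lceil n_0\rceil$ & $n$ & power at most & $R^2$\\
\midrule
0.50 & 63 & 10 & 0.740 & $\ge0.85$\\
0.25 & 252 & 26 & 0.788 & $\ge0.90$\\
0.10 & 1570 & 75 & 0.794 & $\ge0.96$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under the NANCOVA hypothesis, the benefit of covariate adjustment is limited by subjects who may exist but were not observed. Formula~\eqref{eq:rho} describes how this limit combines with sampling error.

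\paragraph{Choice of Hypothesis.}
The limit disappears under the hypothesis $P_1=P_2$. In model~\eqref{eq:model} with $R=1$, a permutation test of the residuals detects every $\delta>0$ as soon as $\binom Nn\ge1/\alpha$. In small trials with strong covariates, the two hypotheses therefore require very different sample sizes. Any test whose power exceeds our bounds must exceed its level somewhere in $\Hn$.

\paragraph{Future Work.}
Our tests serve to prove that the bounds are sharp. They are randomized, use planning values and have a slowly vanishing level correction, so we do not propose them for routine use. Practical tests that come close to the envelope remain to be found. For outcomes with few categories that are almost determined by the covariates, $L$ need not be small, and the sharp constants remain open.

\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line. Up to and including Section~\ref{sec:proof2}, they depend only on $\alpha,\beta,\kappa$. We use the Berry--Esseen bound in the following form~\cite{chenshao}: if independent centered variables $\zeta_j$ have variances summing to one, then the Kolmogorov distance between their sum and $\mathcal N(0,1)$ is at most $4.1\sum_j\E\min(\zeta_j^2,|\zeta_j|^3)$. A normal summand can be omitted from this bound, by splitting it into many small ones.

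\subsection{Auxiliary Results}

The function $z$ is strictly concave on $[0,\log(1/\alpha))$, because $\log\Phi$ is strictly concave and increasing. Moreover, $z(\bar\theta)=0$ and $z'(\bar\theta)=-M$. Hence, for $J>0$, the maximizer in~\eqref{eq:rho} is unique and continuous in $(s,J)$, and it equals $\bar\theta$ exactly when $s\le J/M$. Since $J\le Ms_+$, we also obtain
\begin{equation}\label{eq:extend}
\rho(s,J)=\rho(s_+,J)\ge\theta J+z(\theta)s_+\qquad\text{for all }0\le\theta<\log(1/\alpha).
\end{equation}

\paragraph{Construction of Null Distributions.}
Call finite signed measures $Q_1,\dots,Q_a$ \emph{completable} if their marginals satisfy $\sum_iQ_i^{(r)}(E_i)\le1$ for every $r$ and every measurable partition $E_1,\dots,E_a$ of the $r$-th space.

\begin{lemma}\label{lem:complete}
If $w_i\ge0$ and the measures $w_iP_i$ are completable, then every valid test satisfies $\E_{\bP}[\psi\prod_{i,k}w_i(\bX_{ik})]\le\alpha$.
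\end{lemma}

\begin{proof}
Put $Q_i=w_iP_i$. The pointwise maximum of the densities of $Q_1^{(r)},\dots,Q_a^{(r)}$ has integral at most one. Hence there is a probability measure $F^{(r)}$ with $F^{(r)}\ge Q_i^{(r)}$ for all $i$. Let $1-m_i$ be the mass of $Q_i$, and set
\[
\widetilde Q_i=Q_i+m_i\bigotimes_{r=0}^d\frac{F^{(r)}-Q_i^{(r)}}{m_i},
\]
omitting the second term if $m_i=0$. Each $\widetilde Q_i$ has the marginals $F^{(r)}$, so these distributions belong to $\Hn$. The claim follows from $\widetilde Q_i\ge Q_i$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\eta_i\ge0$ and $\E_ih_i=0$, and let the measures $(1-\eta_i-h_i)P_i$ be completable. Put
\[
\theta=\sum_in_i\eta_i,\qquad b^2=\sum_in_i\E_ih_i^2,\qquad\ell=\sum_in_i\E_i\min(h_i^2,|h_i|^3).
\]
If $\theta\le\bar\theta$ and $b\le z(0)$, then
\[
\pi(\bP)\le\Phi\big(b+\Phi^{-1}(\alpha e^\theta)\big)+C\big\{\min(b,\ell^{1/4})+\theta/N\big\}.
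\]
\end{lemma}

\begin{proof}
By (A2), $\eta_i\le\theta/(\kappa N)$. We may therefore assume $\eta_i\le1/4$, as the claim is otherwise trivial. Note that $\ell\le b^2\le C$. The negative parts of the measures have total mass
\[
m\le\sum_i\E_i[h_i\mathbf 1\{h_i>3/4\}]\le2\ell/(\kappa N).
\]
Their positive parts, divided by $1+m$, are completable. With $h_{ik}=h_i(\bX_{ik})$ and $W=\prod_{i,k}(1-\eta_i-h_{ik})_+$, Lemma~\ref{lem:complete} gives $\E_{\bP}[\psi W]\le\alpha(1+m)^N\le\alpha+C\ell$.

Outside an event of probability at most $64\ell$, all $|h_{ik}|\le1/4$. There we apply $\log(1-y)\ge-y-y^2/2-|y|^3$, which holds for $|y|\le1/2$. With $S=\sum h_{ik}$ and $\bar h_{ik}=h_{ik}\mathbf 1\{|h_{ik}|\le1\}$, this yields $\log W\ge-\theta-S-b^2/2-Z$, where
\[
Z=\tfrac12\Big|\sum\bar h_{ik}^2-b^2\Big|+\Big|\sum\eta_ih_{ik}\Big|+4\sum|\bar h_{ik}|^3+2\sum_in_i\eta_i^2 .
\]
The sum $\sum\bar h_{ik}^2$ has variance at most $\ell$ and mean within $\ell$ of $b^2$. Thus $\E Z\le C(\sqrt\ell+\theta/N)$.

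Define $y$ by $\Phi(-y-b)=\alpha e^\theta$, and put $\lambda=\exp(\theta+b^2/2+by)\le C$. The function $G(v)=(1-e^{by-v})_+$ is increasing and $1$-Lipschitz with values in $[0,1]$. From $\psi\le\lambda\psi W+(1-\lambda W)_+$ we get
\[
\E_{\bP}\psi\le\lambda\alpha+\E G(S)+C(\sqrt\ell+\theta/N).
\]
Replacing $S$ by $S_0\sim\mathcal N(0,b^2)$ changes $\E G(S)$ by at most $\min(2b,C\ell/b^3)\le C\min(b,\ell^{1/4})$, by the Lipschitz property and Berry--Esseen. Finally,
\[
\E G(S_0)=\Phi(-y)-e^{by+b^2/2}\Phi(-y-b)=\Phi(-y)-\lambda\alpha,
\]
and $-y=b+\Phi^{-1}(\alpha e^\theta)$.
\end{proof}

\paragraph{Construction of Valid Tests.}
Fix $s\ge0$, $J>0$, $\mu\in\mathbb R$ and $0<t\le1$. Let $\xi_{ik}$ be independent, bounded and identically distributed within groups of sizes $n_i\ge2$. Put $T=\sum\xi_{ik}$ and $V=\sum_in_iS_i^2$, where $S_i^2$ is the unbiased sample variance in group $i$. With an independent $Z_0\sim\mathcal N(0,1)$, let $\mathcal E$ be the event that
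\begin{equation}\label{eq:event}
\begin{gathered}
\max|\xi_{ik}|\le ts_+,\qquad|V-s^2|\le t^{2/3}s_+^2,\\
T-\mu+\sqrt{s_+^2-s^2}\,Z_0\ge\rho(s,J)-\Phi^{-1}(\beta)s_+ .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:test}
If $\xi_{ik}\ge-J$ and $\E T\le\mu$, then $P(\mathcal E)\le\alpha+C_0t^{2/3}$, where $C_0$ depends only on $\alpha$ and $\beta$. Hence rejecting with probability $\alpha/(\alpha+C_0t^{2/3})$ on $\mathcal E$ has level $\alpha$.
\end{lemma}

\begin{proof}
Scale so that $s_+=1$. We may assume $\nu:=t^{2/3}\le1/4$. Let $p_i=P(|\xi_{i1}|>t)$ and $\theta=\sum_in_ip_i$. The first condition in~\eqref{eq:event} has probability at most $e^{-\theta}$. We may assume that this probability exceeds $\alpha$, so that $\theta<\log(1/\alpha)$.

Condition on this event. The variables remain independent, with means $m_i\in[-t,t]$. Since $\E\xi_{i1}\ge(1-p_i)m_i-p_iJ$, the conditional mean of $T$ is at most $\mu+\theta(J+t)$. Let $v$ be its conditional variance. The variance of $S_i^2$ is at most $2/n_i$ times the fourth central moment. Therefore $V$ has conditional mean $v$ and conditional variance at most $8t^2v$.

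If $|v-s^2|>2\nu$, Chebyshev's inequality bounds the conditional probability of the second condition by $32t^2v/(v-s^2)^2\le24\nu$, because $v\le1+|v-s^2|$. Otherwise, $T+\sqrt{1-s^2}Z_0$ has variance within $2\nu$ of one, and the third absolute central moments of the $\xi_{ik}$ sum to at most $2tv$. By Berry--Esseen and~\eqref{eq:extend}, the third condition then has conditional probability at most
\[
\Phi\big(\theta J-\rho(s,J)+\Phi^{-1}(\beta)\big)+C\nu\le\alpha e^\theta+C\nu .
\]
Multiplication by $e^{-\theta}$ completes the proof.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:size}}

Let the covariate be uniform on $(0,1)$. Put $X^{(0)}=X^{(1)}$ in group 1 and $X^{(0)}=X^{(1)}+\delta\bmod1$ in group 2, where $\delta=n^{-7/4}$. All marginals are uniform, so $\Hn$ holds. Since $n\delta\to0$ and $n^3\delta^2\to0$, with probability tending to one no value wraps around and no interval of length $2\delta$ contains three covariate values.

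Let $K$ count the pairs in which a covariate value of group 1 lies less than $\delta$ above one of group 2. It has mean $(1+o(1))n^{1/4}$ and variance $O(n^{1/4})$, so $K/n^{1/4}\to1$ in probability. On the event above, $R_{ik}^{(0)}-R_{ik}^{(1)}$ equals $1$ for $K$ subjects in group 2, equals $-1$ for $K$ subjects in group 1, and vanishes otherwise.

The slope of these differences on the covariate ranks is $\widehat\gamma-1$. The within-group sum of squares of the covariate ranks is of exact order $n^3$, so $\widehat\gamma-1=O_P(K/n^2)$. The mean covariate ranks differ by $O_P(\sqrt n)$. Hence the adjusted ranks have mean difference $2K/n+O_P(K/n^{3/2})$ and within-group sum of squares $2K+O_P(K^2/n)$. It follows that $A_N=2K(1+o_P(1))\to\infty$.

In a bootstrap sample, each group contains $K+O_P(\sqrt K)$ nonzero differences, and the sum of squares of the covariate ranks is again of exact order $n^3$ in probability. The same calculation gives a centered mean difference $O_P(\sqrt K/n)$ and a sum of squares $2K(1+o_P(1))$. Thus $A_N^*=O_P(1)$ unconditionally. By Markov's inequality, its conditional quantile is $O_P(1)$ as well, and the test rejects with probability tending to one. \qed

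\subsection{Proof for Theorem~\ref{thm:ceiling}}

Let $w=\min(1,f_2/f_1)$, evaluated at the outcome. Every marginal of $wP_1$ is bounded by the corresponding marginal of $P_2$. For the outcome this holds by construction, and for the covariates by (A1). Thus $(wP_1,P_2)$ is completable. The product $W=\prod_kw(X_{1k}^{(0)})$ has mean $(1-\tau)^n$ and second moment $\omega^n$. Since $\Var\psi\le1/4$, Lemma~\ref{lem:complete} and Cauchy--Schwarz give
\[
\alpha\ge\E_{\bP}[\psi W]\ge\E_{\bP}\psi\cdot\E W-\tfrac12\sqrt{\Var W},
\]
which is the stated bound. The last claim follows from
\[
\omega-(1-\tau)^2\le\E_1(1-w)^2\le4\int(\sqrt{f_1}-\sqrt{f_2})^2. \tag*{\qed}
\]

\subsection{Proof for Theorem~\ref{thm:envelope}}\label{sec:proof2}

Write $\rho(g)=\rho(s(g),J(g))$. This functional is convex and positively homogeneous. From $\sum_ig_i\equiv0$ we get $\Delta(g)\le NJ(g)$, and hence $\Lambda<\infty$. Indicator scores show that $\Lambda>0$ outside $\Hn$.

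\paragraph{Existence of a Maximizer.}
Take a maximizing sequence with $\rho(g)=1$, so that $J(g)\le1/\bar\theta$. By (A1), we can add constants that sum to zero over $i$ such that $\E_ig_i^{(0)}=\Delta(g)/a$ and $\E_ig_i^{(r)}=0$ for $r\ge1$. By additivity,
\[
\sum_r\big(\E_ig_i^{(r)}-\inf g_i^{(r)}\big)\le n_iJ(g).
\]
Thus $g_i^{(r)}\ge-n_i/\bar\theta$, and the contrast condition gives $|g_i^{(r)}|\le N/\bar\theta$.

By weak compactness in $L^2(\sum_iF_i^{(r)})$ and Mazur's lemma, a sequence of convex combinations of later and later terms converges almost everywhere in each component. On the exceptional null set of a component, give the limit the value that it has at one fixed point of convergence. The limit is a contrast score. Along the sequence, $\Delta$ and $s$ converge and $J$ is lower semicontinuous, so the limit is a maximizer.

From now on $g^*$ is any maximizer, and $\Delta,s,J,\xi_i$ refer to $g^*$. Let $\theta^*$ be the corresponding maximizer in~\eqref{eq:rho}.

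\paragraph{Upper Bounds.}
We may assume $\Lambda\le1$. Let $g$ be a contrast score, and let $\theta_t$ be the maximizer in~\eqref{eq:rho} for $g^*+tg$. Then $\theta_t\to\theta^*$ as $t\downarrow0$. By optimality of $g^*$ and subadditivity of $J$,
\[
t\Delta(g)/\Lambda\le\rho(g^*+tg)-\rho(g^*)\le\theta_t\,tJ(g)+z(\theta_t)\{s(g^*+tg)-s\}.
\]
If $\theta^*<\bar\theta$, then $s=s_+>0$, and we put $h_i=\Lambda z(\theta^*)\xi_i/s$. Otherwise $z(\theta_t)\to0$, and we put $h_i=0$. In both cases, dividing by $t$ and letting $t\downarrow0$ gives
\[
\Delta(g)\le\sum_i\E_i[h_ig_i]+\Lambda\theta^*J(g)\qquad\text{for all }g.
\]
The last term is the maximum of $\sum_i\eta_i(\E_ig_i-\inf g_i)$ over the compact convex set $\{\eta\ge0:\sum_in_i\eta_i=\Lambda\theta^*\}$. This expression is linear in $\eta$ and convex in $g$. By the minimax theorem~\cite{fan}, the maximum over $\eta$ and the infimum over $g$ can be interchanged, so one $\eta$ serves for all $g$. For $Q_i=(1-\eta_i-h_i)P_i$, this means
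\[
\sum_i\int g_i\,dQ_i\le-\sum_i\eta_i\inf g_i\qquad\text{for all }g.
\]
Choose $g_i=\mathbf 1\{x^{(r)}\in E_i\}-1/a$ for a partition $E_1,\dots,E_a$. Since $Q_i$ has mass $1-\eta_i$, we obtain $\sum_iQ_i^{(r)}(E_i)\le1$, so the $Q_i$ are completable.

Lemma~\ref{lem:upper} now applies with $\theta=\Lambda\theta^*$, $b=\Lambda z(\theta^*)$ and $\ell\le CL$. Its main term is at most $\beta$, which proves (iii). The main term is also at most $\alpha e^\theta+b$, and the error term is at most $C(b+\theta)$. This proves the upper bound in (i).

\paragraph{Lower Bound in (i).}
Put $\xi_{ik}=\xi_i(\bX_{ik})\ge-J$. The sum of these variables has mean $-\Delta$ under $\Hn$ and mean zero under $\bP$. We use a product as in tests by betting~\cite{wsr}. With $\lambda=1/(2J+s)$, the variable $W=\prod(1+\lambda\xi_{ik})$ is nonnegative and has null expectation at most $e^{-\lambda\Delta}$. Rejecting for $W\ge e^{-\lambda\Delta}/\alpha$ is therefore valid.

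We have $\log W\ge\lambda\sum\xi_{ik}-\lambda^2\sum\xi_{ik}^2$, and under $\bP$ the right-hand side has absolute mean at most $2$. The type-II error is thus at most $2/\{\lambda\Delta-\log(1/\alpha)\}$ whenever the denominator is positive. The claim follows because $\Delta\ge\Lambda\max(z(0)s,\bar\theta J)$ implies $\lambda\Delta\ge\Lambda/C$.

\paragraph{Lower Bound in (ii).}
We may assume $L\le1$. Apply Lemma~\ref{lem:test} with $\mu=-\Delta$ and $t=L^{1/4}$, or with $t\downarrow0$ if $L=0$. The resulting test is valid. Scale so that $s_+=1$. Under $\bP$, the first condition in~\eqref{eq:event} fails with probability at most $L/t^3$. For the second condition, write
\[
V=\sum_{i,k}\xi_{ik}^2-\sum_i\frac1{n_i-1}\sum_{k\ne l}\xi_{ik}\xi_{il}.
\]
Truncation at one shows that the first term is within $C\sqrt L$ of $s^2$ in absolute mean. The second term is centered with variance at most $4\sum_i(\E_i\xi_i^2)^2\le4L$. So the second condition fails with probability at most $C\sqrt L/t^{2/3}$. Since $\Delta\ge\rho(s,J)$, Berry--Esseen shows that the third holds with probability at least $\beta-CL$. The level correction costs at most $Ct^{2/3}=CL^{1/6}$. \qed

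\subsection{Proof for Theorem~\ref{thm:normal}}

To obtain uniformity, it suffices to consider an arbitrary sequence of parameters with $N\to\infty$ and to prove the claim along a subsequence. We pass to subsequences without further mention. In particular, $\delta/\delta^\circ\to c$ and $n\,\SE\to v\in[0,\infty]$. Constants may now also depend on the fixed model quantities and on a fixed value of $x$. For $d=1$ we take $\gamma=1$ and write $X$ for the covariate and $Y$ for the outcome.

Formula~\eqref{eq:one} reads $\delta^\circ=f(\SE,1/n)$, where $f$ is positively homogeneous, nondecreasing in both arguments and upper semicontinuous. These properties make $f$ continuous on $[0,\infty)^2$. We have $\sqrt D/A\ge1$, with limit one as $x\downarrow0$, and $B/A\ge1/\varphi(0)$, with this limit as $x\uparrow\varphi(0)$. Hence
\begin{equation}\label{eq:axes}
f(1,0)=z(0),\qquad f(0,1)=\sqrt{2\pi}\,\bar\theta .
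\end{equation}

\subsubsection{Impossibility}

Here $c<1$. We will find $\theta\in[0,\bar\theta]$ and an intermediate model $\bP'$ with two properties:
\begin{itemize}
\item[(P1)] $\limsup\pi(\bP')\le\alpha e^{c\theta}$.
\item[(P2)] Given the covariates, the outcome vectors under $\bP$ and $\bP'$ differ by a Gaussian shift whose standardized length converges in probability to a constant $b\le cz(\theta)$. If $\sigma=0$, then $\bP'=\bP$.
\end{itemize}
By (P2), the log likelihood ratio converges to $\mathcal N(-b^2/2,b^2)$ under $\bP'$. The Neyman--Pearson lemma and the convexity of $\theta\mapsto\Phi^{-1}(\alpha e^\theta)$ then give
\[
\limsup\pi(\bP)\le\Phi\big(cz(\theta)+\Phi^{-1}(\alpha e^{c\theta})\big)\le\Phi\big(c\,\Phi^{-1}(\beta)+(1-c)\Phi^{-1}(\alpha)\big)<\beta .
\]
Below, $c_i=n_i^{-1}/(n_1^{-1}+n_2^{-1})$, so that $c_1+c_2=1$.

\paragraph{One Covariate.}
If $v=\infty$, then $\delta^\circ\sim z(0)\SE$ by~\eqref{eq:axes}. Take $\theta=0$, and let $\bP'\in\Hn$ have the intercept $c_1\delta$ in both groups.

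Now let $v<\infty$. Then $R\to1$, and $n\delta^\circ$ has a finite positive limit. We claim that some $x_N\in[0,\varphi(0)]$ satisfies
\begin{equation}\label{eq:saddle}
n\delta^\circ x_N\le\bar\theta,\qquad\delta^\circ\sqrt{D(x_N)}\le z(n\delta^\circ x_N)\,\SE .
\end{equation}
Let $\theta(x)$ be the maximizer in~\eqref{eq:rho} for the arguments in~\eqref{eq:one}. It is continuous on $(0,\varphi(0))$, and
\[
\delta^\circ A(x)\le\theta(x)B(x)/n+z(\theta(x))\,\SE\sqrt{D(x)}.
\]
Since $A(x)-xB(x)=D(x)$, the inequality $\theta(x)\le n\delta^\circ x$ implies $\delta^\circ\sqrt{D(x)}\le z(\theta(x))\SE$. Thus any solution of $\theta(x)=n\delta^\circ x$ satisfies~\eqref{eq:saddle}. If $\theta(x)<n\delta^\circ x$ throughout, let $x\downarrow0$ and take $x_N=0$. If the reverse inequality holds throughout, take $x_N=\varphi(0)$, where $D$ vanishes. This proves the claim.

Let $x_N\to x$ and $\theta=\lim n\delta^\circ x_N$. Define $\bP'$ by $Y=RX+\sigma\epsilon+\delta w_i(X)$ in group $i$, where $w_1=c_1u_x$ and $w_2=1-c_2u_x$. If $v=0$, then~\eqref{eq:saddle} forces $x=\varphi(0)$, so $\bP'=\bP$. If $v>0$, the squared length in (P2) is $\delta^2D(x)/\SE^2+o_P(1)$, and (P2) follows from~\eqref{eq:saddle}.

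Each $w_i$ is Lipschitz, piecewise smooth and constant outside a compact interval. Put $\delta_1=\delta/R$. A change of variables shows that $X+\delta_1w_i(X)$ has density $\varphi-\delta_1(w_i\varphi)'+O(\delta^2)$ in $L^1$, at squared Hellinger distance $O(\delta^2)$ from $\varphi$. Since $(w_2-w_1)\varphi=\min(\varphi,x)$ has total variation $2x$, these two laws are at total variation distance $\delta_1x+O(\delta^2)$. Multiplying by $R$ and adding $\sigma\epsilon$ increases neither distance. As $n\delta_1x\to c\theta$ and $n\delta^2\to0$, Theorem~\ref{thm:ceiling} gives (P1).

\paragraph{Several Covariates.}
Let $J^\circ$ be the second argument in~\eqref{eq:several}, and let $\theta_N\to\theta$ be the corresponding maximizer in~\eqref{eq:rho}. Split $\delta=\delta'+\delta''$ with
\[
\delta'=(\delta/\delta^\circ)\,\theta_NJ^\circ,\qquad\delta''=(\delta/\delta^\circ)\,z(\theta_N)\,\SE .
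\]
Let $\bP'$ have the intercepts $c_1\delta''$ and $\delta-c_2\delta''$. Then (P2) holds. For (P1), we translate the outcome so that the intercepts are $0$ and $\delta'$. All marginals of $P_1'$ are then standard normal.

Let $Z\sim\mathcal N(0,1)$, define $q$ by $P(Z>q)=(\log n)/n$, and put $\bar q=\E(Z\mid Z>q)\sim\sqrt{2\log n}$. Let $\chi_r$ be the law of $Z$ given $Z<-q$ if $r\ge1$ and $\gamma_r>0$, and given $Z>q$ otherwise. Define
\[
\eta=\frac{\delta'}{\bar q\,(1+R\|\gamma\|_1)},\qquad
e_r=\frac{d(P_2'^{(r)}-\eta\chi_r)}{d\Phi}-(1-\eta),\quad r=0,\dots,d,
\]
where $P_2'^{(r)}$ is the $r$-th marginal of $P_2'$. Then $n\eta\to c\theta$, $\E e_r(Z)=0$ and
\[
\E e_r(Z)^2=O(\delta'^2+\eta^2n/\log n)=o(1/n).
\]
We construct a function $h$ such that, under $P_1'$,
\begin{equation}\label{eq:h}
\E(h\mid X^{(r)})=e_r(X^{(r)})\quad(r=0,\dots,d),\qquad\E h^2\le C\sum_r\E e_r(Z)^2 .
\end{equation}
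Expand $e_r=\sum_{j\ge1}e_{rj}H_j$ in orthonormal Hermite polynomials, and let $\boldsymbol\Gamma$ be the correlation matrix of $(X^{(0)},\dots,X^{(d)})$. Recall that $\E\{H_j(X^{(l)})\mid X^{(r)}\}=\Gamma_{lr}^jH_j(X^{(r)})$. We treat each degree separately.

For $j=1$, take the linear combination of the covariates whose covariance with $X^{(r)}$ is $e_{r1}$ for $r=1,\dots,d$. By the choice of $\eta$, its covariance with the outcome is
\[
R\sum_{r\ge1}\gamma_re_{r1}=\eta\bar qR\|\gamma\|_1=\delta'-\eta\bar q=e_{01}.
\]
For $j\ge2$, take $\sum_rb_{rj}H_j(X^{(r)})$, where $\boldsymbol\Gamma^{\circ j}(b_{rj})_r=(e_{rj})_r$ and $\boldsymbol\Gamma^{\circ j}$ is the entrywise power. Its second moment is at most $\sum_re_{rj}^2/\lambda_{\min}(\boldsymbol\Gamma^{\circ j})$. By Schur's product theorem, $\lambda_{\min}(\boldsymbol\Gamma^{\circ j})\ge\lambda_{\min}(\boldsymbol\Gamma^{\circ2})$.

Now $\boldsymbol\Gamma^{\circ2}$ is the covariance matrix of the variables $H_2(X^{(r)})$. They are linearly independent, because $(X^{(0)})^2$ contains $\epsilon^2$ if $\sigma>0$, and a product of two different covariates if $\sigma=0$. By compactness, $\lambda_{\min}(\boldsymbol\Gamma^{\circ2})$ is bounded away from zero for $R\in[0,1]$. Summing the orthogonal contributions over $j$ proves~\eqref{eq:h}.

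By~\eqref{eq:h}, the signed measure $(1-\eta+h)P_1'$ has the marginals $P_2'^{(r)}-\eta\chi_r\le P_2'^{(r)}$. Together with $P_2'$ it is therefore completable. Since $n\E h^2\to0$, Lemma~\ref{lem:upper} gives (P1).

\subsubsection{Attainment by Rank Tests}

Here $c>1$. Set aside $m=o(n)$ subjects of group 1, and let $\widehat F^{(r)}$ be their marginal empirical distribution functions. For a bounded function $\Psi$, define
\[
\widehat g(\mathbf x)=\Psi(\widehat F^{(0)}(x^{(0)}))-R\sum_{r=1}^d\gamma_r\Psi(\widehat F^{(r)}(x^{(r)})),
\]
and let $K$ be a deterministic bound for $|\widehat g|$. Apply Lemma~\ref{lem:test} to the remaining subjects, with
\[
\xi_{1k}=-\frac{\widehat g(\bX_{1k})}{n-m},\qquad\xi_{2k}=\frac{\widehat g(\bX_{2k})}{n_2},\qquad\mu=0,\qquad J=\frac K{n-m}.
\]
This is a rank test. Conditioning on the subjects set aside shows that it is valid for any fixed $s$ and $t$.

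We will choose $\Psi$, $m$, constants $A,D>0$, and a centered function $g^\circ$ of the covariates and $\epsilon$, such that:
\begin{itemize}
\item[(R1)] $\sigma^2A^2\le\Var g^\circ\le\sigma^2D$ and $\E|g^\circ|^3\le C\sigma^3$.
\item[(R2)] $\E(\widehat g-g^\circ)^2=o(\sigma^2+K^2/n)$ for a remaining subject of either group.
\item[(R3)] $\Psi\circ\widehat F^{(0)}$ converges in $L^2(\varphi)$, in probability, to a function with first Hermite coefficient $A$.
\item[(R4)] $\delta A/\rho(\SE\sqrt D,K/n)$ has a finite limit $c'>1$.
\end{itemize}
These conditions suffice. Take $s^2=\{1/(n-m)+1/n_2\}\Var g^\circ$, so that $s_+^2$ is of exact order $(\sigma^2+K^2/n)/n$. Define $\xi_{ik}^\circ$ like $\xi_{ik}$, with $g^\circ$ in place of $\widehat g$. By (R1), their Lyapunov ratio at scale $s_+$ is $O(n^{-1/2})$. By (R2), $\E\sum(\xi_{ik}-\xi_{ik}^\circ)^2=o(s_+^2)$. The estimates in the proof of Theorem~\ref{thm:envelope}(ii) therefore show that the first two conditions in~\eqref{eq:event} hold with probability tending to one.

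Moreover, $T$ equals its conditional mean plus $\sum\xi_{ik}^\circ+o_P(s_+)$. By (A1) and (R3), this conditional mean is
\[
\int\Psi(\widehat F^{(0)}(y))\{\varphi(y-\delta)-\varphi(y)\}\,dy=\delta(A+o_P(1)).
\]
Using (R1), (R4) and $\rho(s,J)\ge z(0)s_+$, we conclude that
\[
\liminf P(\mathcal E)\ge\Phi\big(\Phi^{-1}(\beta)+(c'-1)z(0)\big)>\beta .
\]
For a sufficiently small fixed $t$, the power thus eventually exceeds $\beta$.

\paragraph{One Covariate.}
By continuity of $f$, some fixed $x\in(0,\varphi(0))$ satisfies (R4) with $A=A(x)$, $D=D(x)$ and $K=B(x)$. Put
\[
G(y)=\int_0^yu_x,\qquad\Psi=G\circ\Phi^{-1},\qquad m=\lceil n^{3/4}\rceil,\qquad g^\circ=G(RX+\sigma\epsilon)-RG(X).
\]
The function $G$ is odd, $1$-Lipschitz and bounded by $K/2$, and $\Psi$ has a Lipschitz derivative on $[0,1]$. The Hermite coefficients of $G$ satisfy $G_1=A$ and $\sum_jjG_j^2=D$. Hence (R3) holds. Furthermore,
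\[
\Var g^\circ=\sum_{j\ge1}G_j^2\{\sigma^2+2R^2(1-R^{j-1})\},
\]
where the term in braces lies between $\sigma^2$ and $j\sigma^2$. Together with $|g^\circ|\le\sigma(|\epsilon|+2|X|)$, this gives (R1).

For (R2), let $d_0=\widehat F^{(0)}(Y)-\Phi(Y)$ and $d_1=\widehat F^{(1)}(X)-\Phi(X)$. A Taylor expansion gives
\[
|\widehat g-g^\circ|\le\delta+C\big\{|d_0-d_1|+(|Y-X|+1-R)|d_1|+d_0^2+d_1^2\big\}.
\]
Given $(X,Y)$, the difference $d_0-d_1$ is a centered mean of $m$ independent copies of $\mathbf 1\{Y'\le Y\}-\mathbf 1\{X'\le X\}$, where $(X',Y')$ comes from group 1. Unconditionally, this variable is nonzero with probability at most $\arccos(R)/\pi+C\delta\le C(\sigma+\delta)$. Therefore
\[
\E(\widehat g-g^\circ)^2\le C\{\delta^2+(\sigma+\delta)/m+m^{-2}\}=o(\sigma^2+1/n),
\]
where we used $\delta=O(\sigma/\sqrt n+1/n)$ and $m/\sqrt n\to\infty$.

\paragraph{Several Covariates.}
Take $m=\lceil n/\sqrt{\log n}\rceil$, and let $\Psi$ be $\Phi^{-1}$ clipped at $\pm q$, where now $q=\Phi^{-1}(1-1/m)\sim\sqrt{2\log n}$. Put $K=(1+R\|\gamma\|_1)q$, $g^\circ=\sigma\epsilon$ and $A=D=1$. Then (R1) and (R4) are immediate. Since $\delta^2=o(\sigma^2+K^2/n)$, both (R2) and (R3) follow from
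\begin{equation}\label{eq:scores}
\E\{\Psi(\widehat F^{(r)}(X^{(r)}))-X^{(r)}\}^2\le\frac{C\log\log m}{m}=o\Big(\frac{\log n}n\Big).
\end{equation}
To prove~\eqref{eq:scores}, note first that clipping $X^{(r)}$ at $\pm q$ costs $O(1/m)$. Condition on $u=\Phi(X^{(r)})$, where by symmetry $u\le1/2$, and put $\bar u=\max(u,1/m)$. Then $\widehat u=\widehat F^{(r)}(X^{(r)})$ is a binomial proportion with mean $u$. There are three cases.
\begin{itemize}
\item If $u/2\le\widehat u\le3/4$, then $\Psi'\le C/\{\bar u\sqrt{\log(1/\bar u)}\}$ between $u$ and $\widehat u$.
\item The event $\widehat u<u/2$ has probability at most $e^{-mu/8}$, and on it $|\Psi(\widehat u)-\Psi(u)|\le Cmu$.
\item The event $\widehat u>3/4$ has probability at most $e^{-m/8}$, and on it the error is at most $2q$.
\end{itemize}
Hence
\[
\E\big[\{\Psi(\widehat u)-\Psi(u)\}^2\mid u\big]\le\frac C{m\bar u\log(1/\bar u)}+C(mu)^2e^{-mu/8}+4q^2e^{-m/8}.
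\]
Since $\delta q\to0$, in both groups $u$ has a bounded density on $[1/m,1-1/m]$ and falls outside this interval with probability $O(1/m)$. Integration yields~\eqref{eq:scores}. \qed

\subsection{Proof for Corollary~\ref{cor:root}}

We have $\tau\sim\delta/\sqrt{2\pi}$, and the squared Hellinger distance is $O(\delta^2)$. If $n\delta\le c\sqrt{2\pi}\,\bar\theta$ with $c<1$, Theorem~\ref{thm:ceiling} gives $\pi(\bP)\le\alpha e^{c\bar\theta}+o(1)<\beta$, uniformly over all covariates. Conversely, take model~\eqref{eq:model} with $d=1$ and $R=1$. By~\eqref{eq:axes}, $\delta^\circ=\sqrt{2\pi}\,\bar\theta/n$. For any $c\in(1,2)$ and small $\delta$, Theorem~\ref{thm:normal}(ii) shows that $n=\lceil c\sqrt{2\pi}\,\bar\theta/\delta\rceil$ suffices. \qed

\end{document}
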